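# Greedy Demonstration Augmentation with Exact Imitation Reaches the Best Stitching in Deterministic MDPs, but Can Need Tower-Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference aided imitation learning tries to surpass imperfect demonstrations through a loop: weight the stored trajectories by their return, imitate them, and store the best new rollouts. We analyze this loop in deterministic episodic MDPs with a fixed start state, exact tabular imitation and a fixed reward. When the top $m$ of $M>m$ rollouts are stored, the policy's return converges almost surely to that of the best trajectory that can be stitched from demonstrated transitions. The worst-case time, however, is non-elementary. In an MDP with horizon $H$ and two states per step, at any small enough weighting temperature, the return after $n$ rounds is with high probability at most $2+2\log^* n$, while the best stitching earns $3H/4$. For any fixed finite temperature, binary rewards and at most $H$ demonstrations, the worst-case time is a tower of exponentials of height between $\Omega(\sqrt{H/\log H})$ and $O(H)$. A non-elementary lower bound also holds without reweighting, at accuracy $H^{-O(\log H)}$. In contrast, a variant with recency weights and a coverage bonus needs only polynomially many rounds.

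## 1. Introduction

Imperfect demonstrations often contain all the parts of a good behavior without containing the behavior itself. PAIL (Cao et al., 2024) aims to exceed such data without optimizing a learned reward directly. It uses the reward only to weight whole trajectories for imitation and to choose which rollouts join the dataset. Its authors suggest that this augmentation can assemble the good parts of different trajectories, and they name the efficiency of learning from mixed-quality trajectories as an unresolved issue.

Their theory compares one imitation step with the best demonstrator, so it cannot explain improvement beyond that demonstrator. Convergence results for reward-weighted regression do not apply either, because they replace the data at every iteration by an exact distribution. In PAIL each round is a finite sample, selection is by rank, and nothing is deleted.

In this paper, we study that random process for deterministic dynamics, a fixed start state, exact tabular imitation and a fixed reward. We answer three questions.

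- **Q1: Where does augmentation lead?** With top-$m$ selection it reaches the best stitching almost surely, at every temperature, even from two rollouts per round (Theorem 4.1).
- **Q2: How long can it take?** A tower of exponentials whose height grows with the horizon (Theorem 4.2, Corollary 4.3, Theorem 4.4). The lower bounds use the true reward, so more preference queries cannot help. Softmax selection at fixed temperatures reduces the time to doubly exponential (Theorem 4.5).
- **Q3: Are whole-trajectory weights to blame?** No. Different trajectory weights and a different selection score give polynomial time with the same imitator (Theorem 5.1).

## 2. Related Work

**Imitation with self-generated data.** Adding good rollouts to imperfect demonstrations is used by Zhu et al. (2022), Cao et al. (2024) and Saha & Das (2026). Rejection-sampling fine-tuning is a close relative (Dong et al., 2023; Touvron et al., 2023). Štrupl et al. (2022) prove convergence of exact reward-weighted regression. Russo (2026) and Brun & Sun (2026) analyze exact success conditioning, Wang et al. (2026) treat incomplete fitting in bandits, and Ferbach et al. (2024) treat curated retraining of distributions. Accumulating data protects against model collapse (Gerstgrasser et al., 2024) but can slow geometric convergence to polynomial (Hardt, 2026). We show that, together with rank selection and Markov imitation, it can cause a non-elementary delay. For comparison, the lower bound of Li et al. (2023) for softmax policy gradient is doubly exponential in the effective horizon.

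**Reinforced paths.** Our process is a path-reinforced random walk. Figueiredo & Garetto (2016) study convergence to shortest paths when every sampled path is reinforced according to its length. Our treatment of softmax selection uses a backward induction in the spirit of theirs. Kious et al. (2022) study related ant processes, and Laslier & Laslier (2017) study urns driven by comparisons. With top-$m$ selection, an edge can stop being reinforced altogether, so the convergence proof needs a different argument.

## 3. Preliminaries

**Markov decision process.** We consider a deterministic MDP with horizon $H$ and a fixed start state. States include the step index, so the MDP is a layered graph whose edges are the pairs $e=(s,a)$. A trajectory $\tau$ is a path of $H$ edges, with return $R(\tau)=\sum_{e\in\tau}r(e)$ and $r(e)\in[0,1]$. The reward may be the true one or any fixed learned one.

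**Stitchings.** The demonstrations form a multiset $\mathcal D_0$ of $N$ trajectories, with edge set $E$. A *stitching* is a trajectory contained in $E$. Let $\mathcal L$ be the set of returns of stitchings and $R^*=\max\mathcal L$. Let $g\in(0,1]$ be a lower bound on the distance between distinct elements of $\mathcal L$.

**Exact imitation.** Given weighted trajectories of total weight $Z$, let $W(e)$ and $W(s)$ be the weights of those containing $e$ and $s$. The imitator is

$$\pi(a\mid s)=W(s,a)/W(s).\tag{1}$$

It gives $\tau$ probability $\prod_{e\in\tau}W(e)/(Z\prod_sW(s))$, where $s$ ranges over the interior states of $\tau$. Since $W(s)$ is both the incoming and the outgoing weight at $s$, summing this expression gives three facts.

1. We have $\Pr(e\in\tau)=W(e)/Z$, so the value of $\pi$ is the weighted mean return of the data.
2. Given that $\tau$ visits $s$, its parts before and after $s$ are independent.
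3. The part before $s$ is generated backward by choosing incoming edges in proportion to their weights.

By the first fact, (1) exactly minimizes the occupancy-matching objective in Eq. (8) of Cao et al. (2024). It is also the solution of weighted behavioral cloning.

**Towers.** Let $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(t+1)=e^{\mathrm{Tow}(t)}$, and $\log^*x=\min\{t\ge0:\mathrm{Tow}(t)\ge x\}$.

## 4. Analysis of Demonstration Augmentation

> **Algorithm 1: Demonstration augmentation**
>
> **Input:** $\mathcal D_0$, temperature $\beta\in(0,\infty]$, integers $1\le m<M$.
>
> For $n=0,1,\dots$:
> 1. Give each $\tau\in\mathcal D_n$ weight $w(\tau)=e^{R(\tau)/\beta}$.
> 2. Form the imitator $\pi_n$, with value $V_n$, and sample $M$ independent rollouts.
> 3. Select $m$ of them and append them, keeping duplicates, to obtain $\mathcal D_{n+1}$.

*Greedy selection* takes the $m$ highest returns and breaks ties uniformly. This is the rule in the experiments of Cao et al. (2024, Appendix D.5). *Soft selection*, following their Eq. (10), makes $m$ independent draws with probabilities proportional to $e^{R/\beta^{\rm aug}}$. Section 4.1 proves convergence under greedy selection, Section 4.2 gives lower bounds, and Section 4.3 treats soft selection.

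### 4.1. Convergence to the Best Stitching

**Theorem 4.1.** *With greedy selection, $V_n\to R^*$ almost surely. For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, we have $V_n\ge R^*-\varepsilon$ for all*

$$n\ge \mathrm{Tow}\Big(3|\mathcal L|+\log^*\big(H+M+N+\tfrac1\beta+\tfrac1g+\tfrac1\varepsilon+\tfrac1\delta\big)+O(1)\Big).$$

No exploration noise is needed. While the value stalls at some level, the stored weight below that level stays bounded. An improving rollout then has probability at least of order $1/n$ in round $n$, and these probabilities are not summable.

### 4.2. Tower Lower Bounds

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. For every even $H\ge6$ there is an instance with at most two states per step, at most two actions per state, and $H-1$ demonstrations, in which the best demonstration earns $2$ and $R^*=3H/4$. If $\beta\le c_0/(H\log(HM/\delta))$, then greedy selection satisfies, with probability at least $1-\delta$,*

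$$V_n\le 2+2\log^*n\qquad\text{for all }n.$$

Thus the return is at most $10$ after $10^{100}$ rounds, however large $H$ is.

The obstacle is the learner's own earlier success. The instance has two lanes, and each improvement must enter the lane of the previous leading trajectory and then leave it. Stored copies of that trajectory make leaving unlikely. Attempts occur at a rate proportional to $1/n$, so the wait is exponential in a power of the number of copies. During the wait, the current leader collects that many copies and becomes the next obstacle.

**Corollary 4.3.** *Fix $\beta\in(0,\infty)$, $m<M$ and $\delta$. Consider greedy selection on instances with rewards in $\{0,1\}$, large horizon $H$ and $N\le H$. On every instance, with probability at least $1-\delta$, the value reaches $R^*/2$ within $\mathrm{Tow}(O(H))$ rounds. On some instance, with probability at least $1-\delta$, this takes $\mathrm{Tow}(\Omega(\sqrt{H/\log H}))$ rounds.*

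The next result covers plain best-of-$M$ training on accumulated data.

**Theorem 4.4.** *Let $\beta=\infty$. For all $k\ge3$, $m<M$ and $\delta\in(0,1)$, there is an instance with $H=15^k$ and $N=(HM/\delta)^{O(1)}$ on which greedy selection satisfies, with probability at least $1-\delta$,*

$$V_n\le R^*-(2H)^{-k}\qquad\text{for all }n\le\mathrm{Tow}(k-1).$$

*One of the demonstrations already has return $R^*$.*

So even without reweighting, no fixed number of exponentials of $H+N+1/\varepsilon$ bounds the time to reach accuracy $\varepsilon$.

### 4.3. Soft Selection

**Theorem 4.5.** *With soft selection and $\beta^{\rm aug}\in(0,\infty)$, $V_n\to R^*$ almost surely. With probability at least $1-\delta$, we have $V_n\ge R^*-\varepsilon$ for all $n\ge\exp\big(C^H(1/\delta+\log(1/\varepsilon))\big)$. Here $C$ is polynomial in $H,M,N,1/g,\beta^{\rm aug},e^{H/\beta}$ and $e^{H/\beta^{\rm aug}}$.*

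Two exponentials are necessary at fixed finite $\beta$. Take one demonstration with return $3H/4$ that shares only the start state with the others. Add two that meet at the midpoint, one earning $H/2$ in its first half only and one in its second half only. Then $R^*=H$, but any rollout differs from the first demonstration within $n$ rounds with probability at most $2Me^{-H/(4\beta)}(1+\log n)$.

## 5. Coverage-Aware Augmentation

We make two changes: old trajectories fade, and rare edges earn a bonus. The ingredients are familiar from evaporation in ant systems (Dorigo et al., 1996), count-based exploration (Bellemare et al., 2016) and log-barriers on occupancies (Lee et al., 2020).

> **Algorithm 2: Coverage-aware augmentation**
>
> Give each demonstration weight $1/N$. For $n=0,\dots,T-1$:
> 1. Sample two rollouts from the imitator, whose edge probabilities are $x_n(e)$.
> 2. Score them by $G_n(\tau)=R(\tau)+\lambda\sum_{e\in\tau}1/x_n(e)$.
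> 3. Multiply all stored weights by $1-\eta$, and store a rollout of highest score with weight $\eta$.

**Theorem 5.1.** *For $\varepsilon\in(0,1]$ there are $\lambda$, $\eta$ and $T=O(H^8N^3(H+\log N)/\varepsilon^4)$, depending only on $H,N,\varepsilon$, such that Algorithm 2 satisfies $\frac1T\sum_{n<T}\mathbb EV_n\ge R^*-\varepsilon$.*

The reward can be learned once from Bradley–Terry preferences on one-step segments. Compare every edge of $E$ with one reference edge. By Hoeffding's inequality, $O(NH^3\varepsilon^{-2}\log(NH/\delta))$ queries estimate all reward differences to within $\varepsilon/H$, with probability at least $1-\delta$. Subtracting the smallest estimate and clipping to $[0,1]$ then costs at most $4\varepsilon$ in true return.

## 6. Discussion and Future Work

In the model studied here, augmentation does assemble the good parts of imperfect demonstrations. Whether it does so in a useful time depends on how trajectories are selected and retained, even when the reward is known.

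Our tower heights do not match. On the instance of Theorem 4.2 they are $\Omega(H)$ and $O(H^2)$, and the exponents in Theorem 5.1 are not optimized. The model also omits stochastic transitions, function approximation, entropy regularization and reward refitting. The lower bounds therefore do not say that PAIL is slow on its locomotion benchmarks.

## A. Contributions over Existing Work

Compared with Theorem 4.3 of Cao et al. (2024), we analyze the whole loop, against the best stitching instead of the best demonstrator. Compared with Štrupl et al. (2022) and Brun & Sun (2026), we allow finite batches, rank selection and accumulated data, but require deterministic dynamics.

## B. Proof

Throughout, $\Delta$ denotes a one-round increment, $\mathbb E_n$ conditions on the past, and $Z_n$ is the total weight. We drop the index $n$ when it is clear. If $I$ indexes the $m$ largest of $R_1,\dots,R_M$, then

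$$\sum_{i\in I}R_i-\frac mM\sum_{j}R_j=\frac1M\sum_{i\in I,\,j\notin I}(R_i-R_j)\ge\frac{|R_1-R_2|}{M}.\tag{2}$$

### B.1. Proof of Theorem 4.1

Let $\kappa=e^{H/\beta}$. Here $C$ and $1/c$ denote positive quantities bounded by fixed polynomials in $H,M,N,\kappa,1/g$. Weights lie in $[1,\kappa]$, and $n\le Z_n\le Cn$ for $n\ge1$. Let $\gamma_n$ be the probability that two independent rollouts of $\pi_n$ have different returns. Then

$$\operatorname{dist}(V_n,\mathcal L)\le\mathbb E_n|R-V_n|\le H\gamma_n.\tag{3}$$

**The value rarely falls.** We have $\Delta V=X/Z_{n+1}$, where $X=\sum_{\text{selected}}w(\tau)(R(\tau)-V)$. Since $w(\tau)(R(\tau)-V)\ge e^{V/\beta}(R(\tau)-V)$, (2) gives $\mathbb E_nX\ge g\gamma/M$. Also $|X|\le C$, $\mathbb E_n|X|\le C\gamma$, and $|1/Z_{n+1}-1/Z_n|\le C/n^2$. So for $n\ge C$,

$$\mathbb E_n\Delta V\ge c\gamma/n,\qquad \mathbb E_n(\Delta V)^2\le C\gamma/n^2,\qquad|\Delta V|\le C/n.$$

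For any finite stopping time $\sigma\ge C$ and small enough $c$, the process $e^{-c\sigma V_n}$, $n\ge\sigma$, is therefore a supermartingale. Using $V\le H$ and Ville's inequality,

$$\mathbb E_\sigma\sum_{n\ge\sigma}\frac{\gamma_n}{n}\le C,\qquad \Pr\nolimits_\sigma\Big(\inf_{n\ge\sigma}V_n\le V_\sigma-x\Big)\le e^{-c\sigma x}.\tag{4}$$

Fix $\ell\in\mathcal L\setminus\{R^*\}$, and let $\ell^+$ be the next element of $\mathcal L$. Let $a_n$ and $b_n$ be the probabilities under $\pi_n$ of $R>\ell$ and $R<\ell$. Let $B_n$ be the stored weight with return below $\ell$.

**Lemma B.1.** $a_n\ge (Z_n+1)^{-1}(2+2B_n)^{-H}$.

*Proof.* Delete the stored trajectories with return below $\ell$, and add an optimal stitching with weight $1$. Mark the resulting quantities with primes. Then $V'-\ell\ge(R^*-\ell)/Z'$, so $\pi'$ exceeds $\ell$ with probability at least $1/Z'\ge1/(Z+1)$. Every edge of $E$ has $W(e)\ge1$, so $W'(e)\le2W(e)$. If $W'(s)>0$, then $W'(s)\ge1$ and $W(s)\le(1+B)W'(s)$. Hence $\pi\ge\pi'/(2+2B)$ at every state that $\pi'$ reaches. □

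**Lemma B.2.** *Let $n_0\ge C$ and suppose $V_{n_0}\ge\ell-g/4$. With conditional probability at least $1-C/\log n_0$, we have $V_n\ge\ell^+-1/n_0$ for all $n\ge\exp\exp(2n_0^{8H})$.*

*Proof.* Put $S_n=Z_n(V_n-\ell)$, so that $S_n\ge-HB_n$. Let $\sigma$ be the first $n\ge n_0$ with $S_n\ge n_0$ or $V_n<\ell-g/2$. We first show that $\sigma\le n_1:=\exp(n_0^{8H})$ with high probability, and we may assume $\sigma>n_0$.

Before $\sigma$, we have $-g/2\le-gb+H(1-b)$, so $1-b\ge c$. Since $\gamma\ge2b(1-b)$, it follows that $b\le C\gamma$. Also $gb\le Ha-S/Z$, so $b\le C(a+B/n)$. A rollout below $\ell$ is selected only if another rollout is below $\ell$. Thus

$$\mathbb E_n\Delta B\le\kappa M^2b^2\le C\gamma(a+B/n).\tag{5}$$

If the first rollout exceeds $\ell$, so does some selected rollout. Also $\Delta S=X+(V-\ell)\Delta Z$. These two observations give, respectively,

$$\mathbb E_n\Delta S\ge ga-H\,\mathbb E_n\Delta B,\qquad \mathbb E_n\Delta S\ge g\gamma/M-CB/n.$$

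Use the first with (5) when $\gamma$ is below a small threshold $c$, and the second otherwise. In both cases,

$$\mathbb E_n\Delta S\ge ca-C\gamma B/n.\tag{6}$$

Define $U_n=B_n+C_1(n_0+\kappa MH-S_n)$, which is at least $B_n$ for $n\le\sigma$. By (5) and (6), suitable $C_1,C_2\ge1$ give $\mathbb E_n\Delta U\le-a+C_2\gamma U/n$. With $\Gamma_n=C_2\sum_{n_0\le i<n}\gamma_i/i$, the process

$$e^{-\Gamma_n}U_n+\sum_{n_0\le i<n}e^{-\Gamma_{i+1}}a_i,$$

stopped at $\sigma$, is a nonnegative supermartingale starting below $Cn_0$. By Ville's inequality and (4), outside an event of probability $C/\log n_0$, it stays below $n_0^2$ and $\Gamma_\infty\le\log n_0$. Then $B_n\le n_0^3$ up to $\sigma$, and $\sum_{n_0\le i<\sigma}a_i\le n_0^3$. Lemma B.1 now gives $\log(\sigma/n_0)\le Cn_0^3(4n_0^3)^H$, so $\sigma\le n_1$.

We apply the second part of (4) three times, each with failure probability at most $e^{-cn_0}$.

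1. At $n_0$, it shows that $V$ never falls below $\ell-g/2$. Hence $S_\sigma\ge n_0$.
2. At $\sigma$, it shows that $V_n\ge\ell+n_0/(2Z_\sigma)\ge\ell+1/n_1$ from then on. If $V_n\le\ell^+-1/n_1$ throughout $[n_1,e^{n_1^2}]$, then (3) gives $\gamma_n\ge1/(Hn_1)$ there. This contradicts $\Gamma_\infty\le\log n_0$.
3. At the first time in that interval with $V_n>\ell^+-1/n_1$, it shows that $V$ never again falls below $\ell^+-1/n_0$. □

Start from $n^{(0)}=\lceil e^{C/\delta}+1/\varepsilon\rceil$ and $\ell=\min\mathcal L$. Apply Lemma B.2 successively $|\mathcal L|-1$ times. Each application costs at most three exponentials, and the failure probabilities sum to at most $\delta$. This proves the bound. Since $V_n\le R^*$ and $\varepsilon,\delta$ are arbitrary, $V_n\to R^*$ almost surely. □

### B.2. Proof of Theorem 4.2 and Corollary 4.3

**The instance.** Write $H=2k+2$, number the steps $0,\dots,2k+1$, and let $c_i=1-i/(2k)$ for $0\le i\le k$. (In this subsection $c_0=1$ is a reward.) There are two lanes, numbered modulo $2$.

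- Step $0$ leads to lane $0$ with reward $1$, or to lane $1$ with reward $0$.
- The last step leads to a common terminal state, with reward $1$ from lane $0$ and $0$ from lane $1$.
- In every other step, staying in either lane earns $0$.
- For $1\le i\le k$ there are two *switches of index $i$*, each with reward $c_i$. One goes from lane $i-1$ to lane $i$ at step $i$. The other goes back at step $2k+1-i$.

Let $P_t$ start in lane $0$ and use exactly the switches of index at most $t$. Then $R(P_t)=2\sum_{i\le t}c_i\le2+2t$, and $R^*=R(P_k)=3H/4$. The demonstrations are $P_0$ and, for each switch, the trajectory using only that switch.

Put $K=e^{1/(2k\beta)}$. The hypothesis on $\beta$ makes $K$ at least as large as any fixed power of $HM/\delta$ that we require. Set

$$\eta=K^{-1/2},\qquad\Lambda=K^{4k^2},\qquad\rho=1/(128M).$$

Rescale weights so that $w(P_0)=1$. All weights then lie in $[1/\Lambda,\Lambda]$, so $Z_n\ge n/\Lambda$. Each switch of index $i$ starts with weight $K^{-i}$.

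Each direction ($0\to1$ or $1\to0$) has one switch of each index. Writing $x_i$ for its current weight, define for each direction

$$\varphi(x)=\min(x,x^{1/4}),\qquad\Psi_i=\min\Big(1,\sqrt{x_{i+1}/\varphi(x_i)}\Big),\quad 1\le i<k.$$

Initially $\Psi_i=\eta$.

**Stages.** Let $n_0=\lceil\Lambda^{20}\rceil$. The demonstrations other than $P_0$ weigh at most $4/K$. So only $P_0$ is sampled before $n_0$, except with probability $4MH(1+\log n_0)/K=O(MH^3\eta)$. Assume this happens. Then $Z\ge\Lambda^{20}$ from now on.

For $0\le t<k$, stage $t$ starts at $n_t$. It ends at the first time $n_{t+1}$ at which copies of $P_{t+1}$ carry weight at least $(1-\eta)Z$. Within stage $t$ we use the following terms.

- Steps $t+1,\dots,2k-t$ are *inner*. Lane $t$ is *major* and the other lane is *minor*.
- An inner switch into the minor lane is an *entrance*, and one out of it is an *exit*. The first entrance and the last exit have index $t+1$.
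- A trajectory is *old* if it differs from $P_t$ at a non-inner step. It is *bad* if it uses an exit and later an entrance.
- An *excursion* $E_{ij}$ modifies $P_t$ by one entrance of index $i$ and one later exit of index $j$. Its return is $R(P_t)+c_i+c_j$, and $E_{t+1,t+1}=P_{t+1}$.

A trajectory that is neither old nor bad is $P_t$ or an excursion. Every trajectory with return below $R(P_t)$ is old.

Conversely, an old trajectory that is not bad has return below $R(P_t)$. It loses at least $c_t$ at each non-inner step where it differs from $P_t$. It uses at most two inner switches, each worth less than $c_t$. If it uses two, it agrees with $P_t$ at both ends of the inner region. As there are no parallel edges, it then differs from $P_t$ in at least two non-inner steps.

Let $z=Z_{n_t}$. Let $A$ be the stored weight of $P_t$, let $B$ be that of the old trajectories, and let $F$ be the total weight of the switches of index at least $t+2$. An *accident* in stage $t$ is any of these events:

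- a bad trajectory is sampled;
- $B$ exceeds $2\eta z$;
- some $\Psi_i$ with $i\ge t+1$ exceeds $\rho$.

We stop the process at the first accident. If none has occurred by $n_t$, then by induction every stored trajectory other than $P_t$ has smaller return and is old. At that time $B\le\eta z$ and $A\ge(1-\eta)z$.

**Step 1: estimates within a stage.** Let $u$ and $v$ be the weights of the entrance and the exit of index $t+1$. Since $x_{i+1}\le\rho^2\varphi(x_i)\le\rho^2x_i$,

$$F\le4\rho^2\min\big(\max(u,v),Z^{1/4}\big).\tag{7}$$

Before the stage ends, $A+B+F>\eta Z$ and $B\le3\eta A$. Hence $A\ge\eta Z/2$. One round at most doubles $Z$, so $A\ge\eta Z/4$ at time $n_{t+1}$.

A bad trajectory uses two switches counted in $F$, and the second leaves a state of weight at least $A$. So a rollout is bad with probability at most $F^2/(ZA)\le2Z^{-3/2}/\eta$. Summing over $n\ge n_0$, the expected number of bad samples is at most $1/\Lambda$.

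Let $Y$ be the weight of the minor state just after step $t+1$. The minor states between the first and last inner steps have weights within $F$ of one another. The first weighs at least $u$ and the last at least $v$, so (7) gives $F\le Y/100$. An excursion whose entrance and exit have weights $x$ and $y$ therefore has probability between

$$\frac{xy}{2ZY}\qquad\text{and}\qquad\frac{2xy}{ZY}.\tag{8}$$

To see this, generate the rollout forward and backward from its entrance, which is used with probability $x/Z$. The exit is taken with probability between $y/(Y+F)$ and $y/(Y-F)$ once its tail is reached. The failure probabilities of all other required moves sum to at most $F/(Y-F)+(F+HB)/A\le1/5$.

**Step 2: old trajectories add little weight.** A rollout is old with probability at most $HB/Z$. An old, non-bad rollout is selected only if another rollout is old. Put

$$\xi=M^2HB\,w(P_t)/Z^2.$$

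In expectation, such selections add at most $\xi W(e)$ to any edge $e$ and at most $H\xi B$ to $B$.

With probability at least $1/2$, a round adds weight at least $w(P_t)$, and $w(P_t)\le Z$. Thus $\mathbb E_n[1/Z_n-1/Z_{n+1}]\ge w(P_t)/(4Z_n^2)$. Telescoping gives

$$\mathbb E_{n_t}\sum_{\text{stage }t}\xi\le8M^2H\eta.\tag{9}$$

By Markov's inequality, these selections push $B$ above $2\eta z$ with probability at most $16M^2H^2\eta$ per stage.

**Step 3: the switch weights stay ordered.** Fix $i\ge t+1$ and consider entrances; exits are symmetric. Write $x=x_i$, $x'=x_{i+1}$ and $\Psi=\Psi_i\le\rho$. Since $\varphi(x+\Delta x)\ge\varphi(x)(1+\Delta x/x)^{1/4}$, the next value of $\Psi$ is at most

$$\Psi\,(1+\Delta x/x)^{-1/8}+\sum_\tau\min\big(1,\Psi w(\tau)/x'\big).\tag{10}$$

The sum is over selected rollouts that use the entrance of index $i+1$.

Let $J=w(E_{i,t+1})$. Let $q$ be the probability that a given rollout is selected when it equals $E_{i,t+1}$, and put $\alpha=Mqv/(ZY)$. By (8), the expected number of selected copies of $E_{i,t+1}$ is at least $\alpha x/2$. So $\Pr(\Delta x\ge J)\ge\alpha x/(2M)$. Using $1-(1+s)^{-1/8}\ge\min(1,s)/16$, the first term of (10) lies below $\Psi$ in expectation by at least

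$$\Psi\alpha\min(x,J)/(32M).\tag{11}$$

Each excursion $E_{i+1,j}$ has weight at most $J/K$. Its selection probability is at most $q$, because that probability is nondecreasing in the return. The exit weights sum to at most $2v$. By (8), at most $4\alpha x'$ such excursions are selected in expectation. Since $x'=\Psi^2\varphi(x)\le\Psi\rho x$, their expected contribution to (10) is at most

$$4\alpha\min(x',\Psi J/K)\le4\Psi\alpha\min(\rho x,J/K).$$

This is at most (11), because $1/K\le\rho=1/(128M)$.

Old, non-bad rollouts contribute at most $\xi$ in expectation, and each bad rollout contributes at most $1$. Sum over stages $0,\dots,i-1$ and apply Markov's inequality to the stopped process. The probability that $\Psi_i$ exceeds $\rho$ is at most $(\eta+8kM^2H\eta+1/\Lambda)/\rho$. Altogether, accidents have probability $O(H^3M^3\eta)$.

**Step 4: each stage costs an exponential.** Let $t\ge1$, and let $G$ be the total weight of the inner switches. By (7) at the end of stage $t-1$, we have $G\le z^{1/4}$ at time $n_t$. The stored copies of $P_{t-1}$ give $Y\ge\eta z/4$ throughout stage $t$.

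Until an excursion is sampled, only old selections increase $G$. By (9), they push it above $2z^{1/4}$ with probability at most $16M^2H\eta$. While $G\le2z^{1/4}$, (8) bounds the probability of sampling an excursion in round $n$ by

$$\frac{2MG^2}{ZY}\le\frac{32M\Lambda}{\eta\,n\sqrt z}.$$

The sum over $n\le\exp(z^{1/4})$ is at most $1/\Lambda$. A stage cannot end without an excursion, and $z\ge n_t/\Lambda\ge n_t^{4/5}$. So outside a total probability $O(H^3M^3\eta)\le\delta$, no accident occurs and

$$n_{t+1}\ge\exp(n_t^{1/5})\qquad(1\le t<k).$$

The numbers $y_t=n_t^{1/5}/10$ satisfy $y_1\ge e$ and $y_{t+1}\ge e^{y_t}$. Hence $n_t\ge\mathrm{Tow}(t)$. Up to time $n_t$, every stored return is at most $R(P_t)\le2+2t$. Taking $t=\min(k,\log^*n)$ proves the theorem. □

**Proof of Corollary 4.3.** The upper bound is Theorem 4.1 with $|\mathcal L|\le H+1$, $g=1$ and $\varepsilon=1/2$.

For the lower bound, replace each edge above by a chain of $2kq$ steps, where $q$ is now a positive integer. Replace each reward $c_i$ by $q(2k-i)$ unit rewards along its chain. The process is unchanged, with $K=e^{q/\beta}$. So $q=O(\log k)$ suffices, and the horizon is $O(k^2\log k)$. Take the largest feasible $k$ and pad with zero-reward steps. Then $V_n/R^*\le 4(1+\log^*n)/(3k+3)$, which is below $1/2$ until $\log^*n=\Omega(k)$. □

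### B.3. Proof of Theorem 4.4

**The instance.** We build edge-disjoint source-to-sink paths $P_k,\dots,P_0$. Start with $P_k$ and $P_{k-1}$ as two parallel edges. Given the acyclic graph $G_j=P_j\cup\dots\cup P_k$, insert one new vertex into $P_{j+1}$ and six into every edge of $P_{j+2},\dots,P_k$. Let $P_{j-1}$ visit all the new vertices in topological order, along new edges.

Each such step multiplies the number of edges by at most $15$. So $G_0$ has at most $H=15^k$ edges. Every interior vertex lies on exactly two paths. Consecutive paths share no interior vertex, and $P_{j-1}$ and $P_{j+1}$ share exactly one.

Put the vertices in distinct layers in topological order, with the source in layer $0$ and the sink in layer $H$. Subdivide the edges into unit steps. Each step of $P_j$ earns $1-(2H)^{-j}$. A trajectory then has return below $R(P_j)$ exactly when it uses a step of some $P_i$ with $i<j$. In particular, $P_k$ is optimal.

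Let $b$ be the ceiling of a sufficiently large fixed power of $HM/\delta$, and let $\eta=1/b$. The demonstrations are $b^2$ copies of $P_0$, $2b^3$ copies of $P_1$, $H$ copies of $P_2$, and one copy of each other path.

**Stages.** Put $n_1=0$. For $1\le j<k$, stage $j$ ends at the first time $n_{j+1}$ at which copies of $P_{j+1}$ form a fraction at least $1-\eta$ of the data. Write $z_j=Z_{n_j}$ and $Y_j=\eta z_j/4$. Then $Y_j\ge b^2/2$ and $z_j\le Y_j^2$.

Let $B^{(i)}$ count the stored trajectories that use a step of $P_0,\dots,P_{i-1}$. In stage $j$, a trajectory is *old* if it uses a step of $P_0,\dots,P_{j-1}$. It is *bad* if it is not old and differs from both $P_j$ and $P_{j+1}$. We stop at any of these accidents:

1. $B^{(i)}>2\eta z_i$ for some $i\le j$;
2. a selected old rollout uses a step of $P_{j+2},\dots,P_k$;
3. the stage ends with $z_{j+1}<\exp(\sqrt{Y_j})$;
4. a bad trajectory is sampled.

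Before any accident, the steps of $P_{j+2},\dots,P_k$ have weight $1$, and $P_{j-1}$ has at least $Y=Y_j$ copies. The latter holds by construction for $j=1$. Just before stage $j$ ends, more than $\eta Z$ stored trajectories differ from $P_{j+1}$. At least half of them are copies of $P_j$, since $2\eta z_j+k\le(1-\eta)z_j$. This gives the claim for stage $j+1$.

**Accidents 1 to 3.** Put $\xi=M^2HB^{(j)}/Z^2$. As in Step 2 above, old selections add at most $\xi W(e)$ to a step $e$, and at most $H\xi B^{(i)}$ to $B^{(i)}$, in expectation. The sum of $\xi$ over a stage is at most $4M^2H\eta$. So accidents 1 and 2 have probability $(HM)^{O(1)}\eta$.

The steps of $P_{j+1}$ begin stage $j$ with weight at most $H$. An old selection is the first to increase one of them with probability at most $4M^2H^3\eta$. Until they increase, a rollout equals $P_{j+1}$ with probability at most $H^2/(ZY)$, because it must cross $P_{j-1}$. Summing while $Z\le\exp(\sqrt Y)$ gives at most $MH^2/\sqrt Y$. So accident 3 also has probability $(HM)^{O(1)}\eta$.

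**Accident 4.** A bad trajectory traverses an entire edge of $G_j$ belonging to one of $P_{j+2},\dots,P_k$. It thus crosses $P_{j-1}$ six times, so a rollout is bad with probability at most $H/(ZY^6)$. It suffices to prove

$$\mathbb E_{n_j}\sum_{\text{stage }j}1/Z\le Y^5.\tag{12}$$

Let $y$ count the copies of $P_{j+1}$. A rollout starts along $P_{j+1}$ with probability at least $y/Z$. At the vertex shared with $P_{j-1}$, it continues with probability at least $1/(9Y)$, since $B^{(j)}\le8Y$. The product of its continuation probabilities at all other vertices is at least $1/Y$:

- For $j=1$, the competing steps have weight $1$ and $y\ge H$, so the product is at least $1/e$.
- For $j\ge2$, they have weight at most $z_{j-1}$. Since accident 3 did not occur, $(1+z_{j-1})^H\le Y_j$.

So in each round, $y$ increases or the process stops with probability at least $1/(9Y^2Z)$. The expected sum of $1/Z$ until $y\ge Y^2$ is therefore $O(Y^4)$. At that time, $\log Z$ has expectation $O(MY^4)$.

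Afterwards, subtracting the old and bad rollouts shows that $P_{j+1}$ has probability at least

$$p=(y/Z)(1-9H/Y),\qquad\text{where }p\le1-\eta.$$

Unless a bad rollout stops the process, $\Delta y$ is the smaller of $m$ and the number of sampled copies of $P_{j+1}$. By (2) applied to indicators, this minimum has mean at least $p(m+2\eta/M)$. Also

$$\Delta\log y\ge(1-M/Y^2)\,\Delta y/y,\qquad\Delta\log Z\le m/Z.$$

So the nonnegative potential $\log(Z/y)$, set to zero on stopping, has drift at most $-\eta/(MZ)$. The remaining expected sum of $1/Z$ is $O(M^2bY^4)$. Since $Y\ge b^2/2$, this proves (12).

**Conclusion.** With probability at least $1-\delta$ there is no accident, and then $z_{j+1}\ge\exp(z_j^{1/4})$. As in Step 4 above, $n_{k-1}=(z_{k-1}-N)/m\ge\mathrm{Tow}(k-1)$. Until then, every stored return is at most $R(P_{k-1})$, except for the single copy of $P_k$, whose excess is offset by a copy of $P_0$. Hence $V_n\le R(P_{k-1})\le R^*-(2H)^{-k}$. □

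### B.4. Proof of Theorem 4.5

Here $C$ and $1/c$ are polynomial in the quantities listed in the theorem. With $R_2,\dots,R_M$ the returns of independent rollouts of $\pi_n$, define

$$\psi_n(x)=mMe^{x/\beta}\,\mathbb E_n\frac{e^{x/\beta^{\rm aug}}}{e^{x/\beta^{\rm aug}}+\sum_{i\ge2}e^{R_i/\beta^{\rm aug}}},\qquad f_n(e)=\mathbb E_n[\psi_n(R)\mid e\in\tau].$$

On $[0,H]$ we have $0\le\psi_n\le C$ and $\psi_n'\ge c$. Moreover, $\mathbb E_n\Delta W(e)=W(e)f_n(e)/Z_n$.

Since $W(e)\ge1$ and $0\le\Delta W(e)\le C$, telescoping $1/W(e)$ gives $\sum_n(\Delta W(e)/W(e))^2\le C$. By Doob's inequality, with probability at least $1-\delta$,

$$\Big|\log W_n(e)-\sum_{i<n}f_i(e)/Z_i\Big|\le C/\delta\qquad\text{for all }e\in E\text{ and all }n.\tag{13}$$

Put $t_n=\sum_{i<n}1/Z_i\ge c\log n$. Call an edge *optimal* if it begins a best continuation within $E$. Any other edge loses at least $g$. Let $\zeta=c\varepsilon/H^2$, with $c$ sufficiently small.

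Suppose that whenever $t_n\ge T_{h+1}$, every state after step $h$ gives total probability at most $\zeta$ to non-optimal edges. This is vacuous for $h=H$ and $T_{H+1}=0$. Let $e$ be optimal and $e'$ non-optimal at the same state of step $h$. The prefix has the same law given either edge, so

$$f_n(e)-f_n(e')\ge cg-CH\zeta\ge cg/2\qquad\text{once }t_n\ge T_{h+1}.$$

By (13), $\log(W_n(e)/W_n(e'))\ge ct_n-C(T_{h+1}+1/\delta)$. So the hypothesis extends to step $h$ with $T_h=C(T_{h+1}+1/\delta+\log(1/\zeta))$. Once $t_n\ge T_1$, we have $V_n\ge R^*-H^2\zeta\ge R^*-\varepsilon$. Unrolling the recursion gives the bound, and almost sure convergence follows as in B.1. □

### B.5. Proof of Theorem 5.1

Put $d=NH\ge|E|$ and

$$\lambda=\frac{\varepsilon}{4d},\quad\theta=\frac{\lambda}{16H},\quad\eta=\frac{\theta\varepsilon}{2560H^2d},\quad T=\Big\lceil\frac{32H(H+\log N)}{\eta\theta\varepsilon}\Big\rceil.$$

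The mean score is $\bar G=V+\lambda|E|\le V+\varepsilon/4\le2H$. Let $I_e$ indicate that the selected rollout contains $e$, so that $\Delta x(e)=\eta(I_e-x(e))$.

**Coverage.** If $x(e)\le\theta$, a rollout through $e$ scores at least $16H$. By Markov's inequality, the other rollout scores less than $16H$ with probability at least $7/8$. Thus $\mathbb E_nI_e\ge7x(e)/4$, and

$$\mathbb E_n\exp(-\Delta x(e)/\eta)\le\exp\big(x(e)[1-\tfrac74(1-\exp(-1))]\big)\le1.$$

If instead $x(e)>\theta$, its next value exceeds $\theta-\eta$. Since $x_0(e)\ge\theta$, induction gives $\mathbb E\exp(-x_n(e)/\eta)\le(n+1)\exp(1-\theta/\eta)$. Let $\sigma$ be the first time that some $x_n(e)$ is below $\theta/2$. Then

$$\Pr(\sigma<T)\le dT^2\exp(1-\theta/(2\eta))\le\varepsilon/(4H).$$

**Progress.** Let $n<\sigma$ and $D=\mathbb E_n|G-\bar G|$. Conditioning on any edge or state changes the mean score by at most $2D/\theta$. Along an optimal stitching $\tau^*$, the differences $\mathbb E_n[G\mid (s,a)\in\tau]-\mathbb E_n[G\mid s\in\tau]$ telescope to $G(\tau^*)-\bar G$. Hence

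$$R^*-V-\varepsilon/4\le4HD/\theta.$$

The better of two rollouts has mean score at least $\bar G+D/2$.

Consider $\Phi=V+\lambda\sum_{e\in E}\log x(e)$. We have $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, and $\mathbb E_n(I_e/x(e)-1)^2\le5/\theta$. Therefore

$$\mathbb E_n\Delta\Phi\ge\frac{\eta D}{2}-\frac{5\lambda d\eta^2}{\theta}\ge\frac{\eta\theta}{8H}\Big(R^*-V-\frac\varepsilon2\Big).$$

Finally, $\Phi_0\ge-\log N$ and $\Phi\le H$. Summing up to $\min(T,\sigma)$ gives

$$\frac1T\sum_{n<T}\mathbb E(R^*-V_n)\le\frac\varepsilon2+\frac{8H(H+\log N)}{\eta\theta T}+H\Pr(\sigma<T)\le\varepsilon.\qquad\square$$
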